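# On the Infeasibility of Exact Data Forging with Valid Training Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact data forgery replaces a mini-batch by a different one with the same gradient. Suliman, Halimi, Kadhe, Baracaldo and Leith showed that, for fully connected networks, this is impossible at batch size one and possible at larger batch sizes when inputs may be arbitrary real vectors. They left open whether it is possible with valid pixel values and one hot labels, and conjectured that it is computationally infeasible. We extend their impossibility result to every batch size. Consider a ReLU network of any depth with rational (for example, floating point) weights, and a non-degenerate mini-batch of size $b$. For all but a small, explicit fraction of output biases, every rational mini-batch of size less than $2b$ with the same gradient contains all of the original inputs. The bound $2b$ is sharp. A forger who keeps the batch size can therefore change only labels. If the lowest bit of each pixel is random, we show that changing labels is as hard as the Short Integer Solution problem, which proves a smoothed form of the conjecture under a standard lattice assumption. For logistic regression with $d$ pixels and random labels from $n$ classes, we show that valid forgeries first appear at batch size $(1+o(1))(n-1)d\ln d/(2\ln n)$.

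## 1 Introduction

An auditor who wants to know what a model was trained on can ask for its checkpoints and mini-batches and replay each step [2]. The replay identifies the data only if no other data would have led to the same updates.

**Data Forging.** A model owner who finds a second mini-batch with the same update can remove an example from the record while keeping its influence on the model. This undermines both proofs of unlearning and membership inference [3, 4, 5]. The attacks in those works match gradients approximately. We study *exact* forging, in which the two gradients are equal as real vectors, so that no increase in the precision of the replay can separate them.

**What Is Known.** Suliman et al. [1] prove three results for fully connected networks with $d$ inputs, first layer width $d_1$ and batch size $b$. For $b=1$, the gradient determines the example. If $db>d_1(d+b)$, infinitely many real perturbations of the inputs preserve the gradient. For logistic regression, there are further forgeries with real-valued labels. Their constructions need not produce valid images, and their exhaustive search of very small domains found no valid forgery. They ask whether valid forgeries exist, and conjecture that finding one is infeasible even for logistic regression. Later work bounds the volume of the set of forgeries [6, 7]. Such bounds do not decide the question, because the valid domain has volume zero.

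**Contributions.**

1. We prove that the inputs of a mini-batch cannot be forged within the valid domain, whatever the batch size, depth and width (Proposition 1). The result assumes a non-degeneracy condition and a little randomness in the output bias, and neither can be dropped. It needs no computational assumption and applies to finite-precision weights. Proposition 2 gives a version for arbitrary activations.

2. We characterise the forgeries that remain. They are the relabellings that solve one linear system with rational coefficients (Corollary 1).

3. We prove that, in a smoothed model, finding a valid forgery is as hard as approximating worst-case lattice problems (Proposition 3). This covers logistic regression and ReLU networks of any fixed depth and precision.

4. For logistic regression with random labels, we find the sharp batch size at which valid forgeries begin to exist (Proposition 4).

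Like the theory in [1], our results concern exact equality. We claim no security for a verifier who accepts a positive error or compares rounded gradients.

## 2 Background

### 2.1 Networks and Their Gradients

A network has $L\ge1$ layers of widths $d_1,\dots,d_L$, with $d_0=d$ inputs and $d_L=n\ge2$ classes. Write $\tilde a$ for a vector $a$ with a $1$ appended. Let $\tilde W^{(i)}$ be the weight matrix $W^{(i)}\in\mathbb R^{d_{i-1}\times d_i}$ with the bias of layer $i$ appended as a last row. On input $x=a^{(0)}$ the network computes
$$z^{(i)}=(\tilde W^{(i)})^T\tilde a^{(i-1)},\qquad a^{(i)}=h(z^{(i)}).$$
We write $z=z^{(L)}$ for the logits, $\beta\in\mathbb R^n$ for the output bias and $\sigma$ for the softmax function. The case $L=1$ is logistic regression. For ReLU we take $h'(0)=0$.

Backpropagation uses the matrices
$$M^{(L)}=I_n,\qquad M^{(i)}=\operatorname{diag}(h'(z^{(i)}))\,W^{(i+1)}M^{(i+1)},$$
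and we abbreviate $M=M^{(1)}$. For a label $y$ whose entries sum to one, the gradient of the crossentropy loss is
$$\nabla\ell(x,y)=J(\sigma(z)-y),\qquad\text{where}\quad Jw=\Big(\tilde a^{(i-1)}(M^{(i)}w)^T\Big)_{i=1}^L. \tag{1}$$
The linear map $J$ depends on $x$ but not on $y$. The first block of $Jw$ is $\tilde x(Mw)^T$, and its last block is $\tilde a^{(L-1)}w^T$.

For a mini-batch $B=\{(x_k,y_k)\}_{k=1}^b$, we write $z_k,M_k,J_k$ for these quantities at $x_k$, and $\nabla\mathcal L(B)$ for the average gradient. Primes mark the corresponding quantities for a second mini-batch $B'$.

A ReLU network with rational parameters has *height* at most $H$ if there is a positive integer $\Lambda$ such that, for every input, $\Lambda M$ has integer entries of absolute value at most $H$. Logistic regression has height $1$. If the weights of layers $2,\dots,L$ are multiples of $2^{-p}$ in $[-2^p,2^p]$, we may take $H=(4^p\max_i d_i)^{L-1}$. For fixed depth and number format, this is polynomial in the width.

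### 2.2 Exact Data Forging

An example is *valid* if $x\in\{0,\frac1{255},\dots,1\}^d$ and $y$ is one hot. Following [1], $B'$ is an *exact forgery* of $B$ if $\nabla\mathcal L(B')=\nabla\mathcal L(B)$ and some example of $B$ is missing from $B'$. We call a mini-batch *algebraic* if its entries are real algebraic numbers and each label sums to one. Every valid mini-batch is algebraic.

### 2.3 Results We Use

**Lindemann–Weierstrass theorem** (see [8]). If $\alpha_1,\dots,\alpha_m$ are distinct algebraic numbers, then $e^{\alpha_1},\dots,e^{\alpha_m}$ are linearly independent over the algebraic numbers.

**Smyth's theorem** [9]. The Mahler measure $\mathsf M(P)$ of a non-zero $P\in\mathbb Z[t,t^{-1}]$ is the geometric mean of $|P|$ on the unit circle. It is multiplicative, at least $1$, and at most the sum of the absolute values of the coefficients. Call $P$ *reciprocal* if $P(1/t)=\pm t^jP(t)$ for some integer $j$. Every non-reciprocal $P$ has $\mathsf M(P)\ge\theta_0=1.3247\ldots$, the real root of $t^3-t-1$.

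**Short Integer Solution.** In $\mathrm{SIS}(\kappa,q,m,\rho)$, one is given a uniform $A\in\mathbb Z_q^{\kappa\times m}$ and must find a non-zero $c\in\mathbb Z^m$ with $Ac\equiv0\pmod q$ and $\|c\|_2\le\rho$. There is a constant $c_0$ for which the following holds [10, 11]. Let $m,\rho,q$ be polynomially bounded in $\kappa$, with $q\ge\rho\sqrt m\,\kappa^{c_0}$. A polynomial time SIS algorithm with non-negligible success probability then yields a randomised polynomial time algorithm that approximates the shortest independent vectors problem, within a polynomial factor, on worst-case $\kappa$-dimensional lattices. The *lattice assumption* is that no such classical algorithm exists, even for infinitely many $\kappa$.

## 3 Data Forging Threat Model

Some examples can be forged for trivial reasons, for instance because they switch off a whole layer. The following definition excludes them.

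**Definition 1 (Regular examples).** Example $k$ of $B$ is *regular* if

- **(R1)** $\sigma(z_k)\ne\sigma(z_l)$ for every $l\ne k$, and
- **(R2)** the columns of $M_k$ are pairwise distinct.

A mini-batch is regular if all of its examples are.

Condition (R1) says that no other example receives exactly the same prediction. Equivalently, $z_k-z_l$ is not a multiple of the all-ones vector. Condition (R2) says that different labels would send different errors to the first layer. It always holds for $L=1$, and for $L=2$ it holds once one active neuron has distinct outgoing weights. Both conditions are easy to check, and neither depends on $\beta$.

For the computational result we use a smoothed [12] version of the game in [1]. Its parameters are $b$, $d$, a height bound $H$, a power of two $K$, and a rational step $\tau>0$ that may be arbitrarily small.

> **Algorithm 1: The smoothed exact forging game.**
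> 1. The adversary $\mathcal A$ chooses $U_1,\dots,U_b\in\{0,\dots,127\}^d$, the upper seven bits of every pixel.
> 2. The verifier $\mathcal V$ draws independent uniform $r_k\in\{0,1\}^d$ and reveals the images $x_k=(2U_k+r_k)/255$.
> 3. $\mathcal A$ chooses one hot labels, which completes $B$, and a ReLU network with rational parameters and height at most $H$.
> 4. $\mathcal V$ *dithers* each $\beta_j$ by adding an independent uniform element of $\{0,\tau,\dots,(K-1)\tau\}$, and reveals the result.
> 5. $\mathcal A$ outputs $B'$. It wins if $B$ is regular and $B'$ is a valid exact forgery of $B$ of size $b$ for the dithered network.

The adversary may start from any images and may train the network on $B$. Nothing is kept secret from it.

## 4 Can a Valid Input Be Forged?

### 4.1 Case of Rational Weights

Our main result places no limit on the adversary's running time and uses no randomness in the data.

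**Proposition 1 (Inputs Cannot Be Forged).** *Take a ReLU network with rational parameters and height at most $H$. Let $B$ be a mini-batch of any size $b$ with rational inputs and one hot labels, and let example $k$ be regular. Draw the entries of the output bias independently, each uniformly from a set of $K$ rationals. Put*
$$\delta=\frac{6b\ln(2n)+4\ln H}{K}.$$
*With probability at least $1-\delta$, every algebraic mini-batch $B'$ of size less than $2b$ with $\nabla\mathcal L(B')=\nabla\mathcal L(B)$ contains an example whose input is $x_k$.*

The bound does not depend on $d$ or on the number of candidate forgeries. For example, $b=100$, $n=10$, $H=2^{100}$ and $K=2^{20}$ give $\delta<0.002$. This value of $K$ corresponds to randomising the lowest 20 bits of ten double precision biases.

The proof (Appendix A.1) has three steps. First, by transcendence, two gradients that agree must still agree when every logit is multiplied by a complex number $s$. Second, as a function of $s$, each example contributes poles. If a pole comes from a single example of $B$, a residue count shows that a single example of $B'$ supplies its leading term, and that term reveals the input. Third, Smyth's theorem shows that few biases leave an example without a pole of its own.

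**Corollary 1 (Only Labels Can Change).** *In the setting of Proposition 1, let $B$ be regular. With probability at least $1-b\delta$, an algebraic mini-batch $B'$ of size $b$ has the same gradient as $B$ if and only if, after reordering, $x'_k=x_k$ for all $k$ and*
$$\sum_{k=1}^bJ_k(y_k-y'_k)=0. \tag{2}$$
*On this event, if the inputs are affinely independent, $B$ has no valid exact forgery of size $b$.*

*Proof.* The inputs are distinct by (R1). By Proposition 1 and a union bound, they occupy all $b$ places of $B'$. The softmax terms in (1) then cancel, and equality of the gradients becomes (2). The first block of (2) is
$$\sum_{k=1}^b\tilde x_k\big(M_k(y_k-y'_k)\big)^T=0. \tag{3}$$
If the $\tilde x_k$ are linearly independent, then $M_k(y_k-y'_k)=0$ for all $k$. For one hot labels, (R2) gives $y'_k=y_k$. ∎

This settles whether the perturbations $P$ constructed in [1, Proposition 2] can produce valid images. They satisfy $(W^{(1)})^TP=0$, so each perturbed input keeps its logits. If $P$ is algebraic, Corollary 1 and (R1) force $P=0$. On the event of the corollary, therefore, *every non-zero perturbation in that family has a transcendental entry.*

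### 4.2 Case of Arbitrary Activations

If the last layer is generic, the arithmetic assumptions can be dropped and the conclusion holds for all mini-batches at once (proof in Appendix A.2).

**Proposition 2 (Arbitrary Activations).** *Fix any activation, any real parameters for layers $1,\dots,L-1$, and a countable set $\mathcal Z$ of examples whose labels sum to one. For Lebesgue almost every $\tilde W^{(L)}$ the following holds. If $B$ and $B'$ are mini-batches from $\mathcal Z$ with equal gradients and $|B'|<2|B|$, then the input of every regular example of $B$ occurs in $B'$.*

Floating point checkpoints form a null set, so Proposition 2 does not imply Proposition 1.

### 4.3 Discussion: The Hypotheses Are Needed

Let $v\ne0$ be a rational vector with $(W^{(1)})^Tv=0$. One exists whenever $d>d_1$.

**The size $2b$ is sharp.** Replace each $(x_k,y_k)$ by the two examples $(x_k\pm v,y_k)$. No pre-activation changes, so by (1) the average gradient is preserved. If $B$ is regular, none of its inputs survives.

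**Regularity cannot be dropped.** Two examples with the same label and the same first layer pre-activations can be moved to $x_1+v$ and $x_2-v$. An input that switches off the whole first layer can be replaced by any other such input. The second example applies even when $b=1$, so [1, Proposition 1] should be read as assuming a non-zero first layer error.

**The order $b/K$ is optimal.** Let $L=1$, $d=n=2$ and $b\le K$. Let the difference of the two logits be the first input coordinate plus $\beta_1-\beta_2$, with $\beta_1,\beta_2$ uniform on $\{0,\dots,K-1\}$. Put $(0,0)$ in class 1, and put $(-2l,0)$ in class 2 for $1\le l<b$. If $\beta_1-\beta_2=l$, the inputs $(0,0)$ and $(-2l,0)$ have opposite errors $\sigma(z)-y$. Adding $(0,1)$ to both preserves the gradient and removes $(0,0)$. This happens with probability $\sum_{l=1}^{b-1}(K-l)/K^2\ge(b-1)/(2K)$.

**Labels can change.** Let $L=1$. Put $(0,0),(1,1)$ in class 1 and $(0,1),(1,0)$ in class 2. Exchanging the two classes satisfies (2), and so is a valid exact forgery for all weights.

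## 5 On the Difficulty of Forging Labels

### 5.1 Case of ReLU Networks

By (3), a successful relabelling gives a short integer relation among the images. One random bit per pixel is enough to make such relations hard to find (proof in Appendix A.3).

**Proposition 3 (Valid Forging Is Hard).** *Suppose $\mathcal A$ wins Algorithm 1 with probability $\alpha$, and let $\kappa,\lambda$ be positive integers with $\kappa\lambda\le d$. Then $\mathrm{SIS}(\kappa,2^\lambda,b,2H\sqrt b)$ can be solved with probability at least $\alpha-b\delta$, using one run of $\mathcal A$ and polynomial additional time.*

*Consequently, under the lattice assumption, if $b$, $n$ and $H$ are polynomially bounded in $d$, every polynomial time adversary wins with probability at most $b\delta+d^{-\omega(1)}$.*

With $\lceil\ln^2d\rceil$ random bits per output bias, the whole bound is negligible.

For logistic regression, the case singled out by the conjecture in [1], regularity can be removed from the winning condition. Let the verifier dither the weights in the same way as the biases. Two given inputs coincide with probability at most $2^{-d}$. If $x_k\ne x_l$, the difference between the first two entries of $z_k-z_l$ is a non-constant affine function of the weights, so it vanishes with probability at most $1/K$. Hence
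$$\Pr[B\text{ is not regular}]\le\binom b2\big(2^{-d}+K^{-1}\big). \tag{4}$$
Proposition 3 still applies, since the extra dither can be counted as part of step 3.

### 5.2 Existence of Valid Forgeries for $L=1$ Networks

It remains to ask whether the forgeries that are hard to find exist at all (proof in Appendix A.4).

**Proposition 4 ($L=1$ Threshold).** *Fix $n\ge2$ and $\eta\in(0,1)$, and let $d\to\infty$ with $b$ polynomially bounded in $d$. Generate images as in Algorithm 1 from arbitrary $U_k$, and give them independent uniform labels. Take any logistic regression model with rational parameters, and dither every parameter with $K/b^2\to\infty$. Put*
$$b^*=\frac{(n-1)\,d\ln d}{2\ln n}.$$
*The probability that $B$ has a valid exact forgery of size $b$ tends to $0$ if $b\le(1-\eta)b^*$, and tends to $1$ if $b\ge(1+\eta)b^*$.*

Thus valid forging is impossible below $b^*$, and possible but computationally hard above it. Solving (3) is an NP search problem, so an unconditional proof of that hardness would imply $\mathrm P\ne\mathrm{NP}$.

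## 6 Related Work

### 6.1 Data Forging

Thudi et al. [3] introduced forging. Baluta et al. [13] give a test that certifies a checkpoint as unforgeable when replacements come from a given dataset. Our setting is that of Suliman et al. [1], where the forger may invent new examples. Dixit, Hui and Saab [6] bound the Lebesgue measure of approximate forging sets, and the same authors sharpen these bounds and extend them to several steps in [7]. Their results limit a forger who samples at random. Ours concern a forger who searches deliberately among discrete examples.

### 6.2 Identifiability

Reading an input from the weight and bias gradients of one example goes back to Phong et al. [14]. We apply this observation to the leading coefficient at a pole. Complex singularities were used to identify the weights of a network by Fefferman [15] and by Vlačić and Bölcskei [16]. They continue the network analytically in its input, whereas we continue the gradient in the scale of the logits. The analytic genericity step in Proposition 2 is of the kind used by Amir et al. [17] for injective multiset functions.

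### 6.3 Pooled Data and Lattices

For $L=1$ and binary inputs, solving (3) is the pooled data problem, whose threshold was determined by El Alaoui et al. [18] and by Scarlett and Cevher [19]. The constant in Proposition 4 is theirs, and our counting adapts their first moment and pigeonhole arguments. What is new is that, by Corollary 1, this threshold governs all valid forgeries.

The binary decomposition in Proposition 3 is a standard tool of lattice cryptography [20]. SIS over the integers is studied in [21], and gradient inversion has been linked to hidden subset sums in [22].

## 7 Conclusion

Real-valued forgeries are plentiful, but for regular mini-batches they do not carry over to the valid domain. For most output biases, the exact gradient determines the inputs at every batch size. The labels are determined up to a linear system that is hard to solve in the smoothed model. Two questions remain open: whether Proposition 1 holds for smooth activations with rational weights, and whether it extends to the pixels of a convolutional network.

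## 8 Ethics Considerations

Our results are mainly limits on an attack. The forgeries in Section 4.3 show that a verifier should fix the batch size and treat non-regular examples separately. No personal data was used.

## 9 Open Science

This work uses no code or datasets. The remaining proofs are in Appendix A.

## A Proofs

### A.1 Proof of Proposition 1

**Background.** For $s\in\mathbb C$, let $e^{sz_l}$ be the vector with entries $e^{sz_{lj}}$, and let $Z_l(s)=\sum_je^{sz_{lj}}$. For a finite list $C$ of examples, define the meromorphic function
$$G_C(s)=\sum_{l\in C}J_l\left(\frac{e^{sz_l}}{Z_l(s)}-y_l\right).$$
The maps $J_l$ do not depend on $s$. With $\nu=|B'|/|B|$, the gradients of $B$ and $B'$ are equal exactly when $G_{B'}(1)=\nu G_B(1)$.

A *witness* for example $k$ in $C$ is a point $s_0\in\mathbb C$ such that
$$Z_k(s_0)=0,\qquad Z_l(s_0)\ne0\ \text{ for all other }l\in C,\qquad M_ke^{s_0z_k}\ne0.$$

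**Associated Lemmas.** Only the first lemma uses arithmetic. Lemmas 2 and 3 hold for any activation and any real parameters.

**Lemma 1.** *For a ReLU network with rational parameters and algebraic mini-batches $B,B'$, if $G_{B'}(1)=\nu G_B(1)$, then $G_{B'}\equiv\nu G_B$.*

*Proof.* All logits, labels and entries of $J_l,J'_l$ are algebraic. Multiply one coordinate of $G_{B'}-\nu G_B$ by $\prod_lZ_l\prod_lZ'_l$. The result is a finite sum $\sum_\alpha c_\alpha e^{s\alpha}$ with distinct algebraic exponents and algebraic coefficients. It vanishes at $s=1$, so every $c_\alpha$ is zero by the Lindemann–Weierstrass theorem. ∎

**Lemma 2.** *Let $0<\nu<2$, and suppose $G_{C'}-\nu G_C$ is constant. If example $k$ has a witness in $C$, then some example of $C'$ has input $x_k$.*

*Proof.* Let $s_0$ be the witness. Let $m\ge1$ and $m'_l\ge0$ be the orders of vanishing of $Z_k$ and $Z'_l$ at $s_0$.

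The Frobenius inner product of $\tilde W^{(L)}$ with the last block of $J_lw$ is $z_l^Tw$. Also,
$$z_l^T\frac{e^{sz_l}}{Z_l(s)}=\frac1{Z_l}\frac{dZ_l}{ds},$$
and the residue of this function at $s_0$ is the order of vanishing of $Z_l$. Pairing the last block of $G_{C'}-\nu G_C$ with $\tilde W^{(L)}$ and taking residues therefore gives
$$\sum_{l\in C'}m'_l=\nu m<2m. \tag{5}$$

Term $l$ of $G_{C'}$ has a pole of order exactly $m'_l$ at $s_0$, because its output bias component is $e^{sz'_l}/Z'_l-y'_l$ and exponentials do not vanish. In the same way, $G_C$ has a pole of order exactly $m$, which comes from term $k$ alone. So $G_{C'}$ has a pole of order $m$, and $m'_l\ge m$ for some $l$. By (5), every other example of $C'$ has order less than $m$. The leading term of example $l$ therefore cannot cancel, and $m'_l=m$.

Now compare the coefficients of $(s-s_0)^{-m}$ in the first block. We obtain
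$$\tilde x'_l\,\mu'^T=\tilde x_k\,\mu^T$$
for vectors $\mu,\mu'$, where $\mu$ is a non-zero multiple of $M_ke^{s_0z_k}\ne0$. The last row gives $\mu'=\mu$, and the other rows then give $x'_l=x_k$. ∎

To find witnesses, we eliminate $\beta_1$. Let example $k$ of $B$ be regular. Write $z_l=u_l+\beta$ and $\hat u_{lj}=u_{lj}-u_{l1}$, so that
$$Z_l(s)=e^{su_{l1}}\big(e^{s\beta_1}+R_l(s)\big),\qquad R_l(s)=\sum_{j\ge2}e^{s(\hat u_{lj}+\beta_j)}.$$
By (R2), $M_k$ has a non-constant row. Let $c$ be a non-zero multiple of that row, and define
$$E_l=R_l-R_k\quad(l\ne k),\qquad E_k=\sum_{j\ge2}(c_j-c_1)e^{s(\hat u_{kj}+\beta_j)},\qquad E=\prod_{l=1}^bE_l.$$
The entire function $E$ does not depend on $\beta_1$.

**Lemma 3.** *(i) Every zero of $Z_k$ that is not a zero of $E$ is a witness for $k$ in $B$. (ii) For each $l$ there is an index $j\ge2$ such that, whatever the other entries of $\beta$, we have $E_l\equiv0$ for at most one value of $\beta_j$.*

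*Proof.* (i) Suppose $Z_k(s_0)=0$. Then $Z_l(s_0)=e^{s_0u_{l1}}E_l(s_0)$ for $l\ne k$, and
$$c^Te^{s_0z_k}=c^Te^{s_0z_k}-c_1Z_k(s_0)=e^{s_0u_{k1}}E_k(s_0).$$
All of these are non-zero if $E(s_0)\ne0$.

(ii) For $l\ne k$, (R1) gives an index $j\ge2$ with $\hat u_{lj}\ne\hat u_{kj}$. For $l=k$, choose $j$ with $c_j\ne c_1$. In both cases $E_l=e^{s\beta_j}F_1+F_2$, where $F_1\not\equiv0$ and neither $F_1$ nor $F_2$ involves $\beta_j$. Different values of $\beta_j$ thus give different functions. ∎

**Lemma 4.** *In the setting of Proposition 1 with $n\ge3$, example $k$ has a witness in $B$ with probability at least $1-\delta$.*

*Proof.* Scale $c$ to have integer entries of absolute value at most $H$. By Lemma 3(ii), $\Pr[E\equiv0]\le b/K$. Fix $\beta_2,\dots,\beta_n$ with $E\not\equiv0$. We count the values of $\beta_1$ for which there is no witness.

Let $N$ be a common denominator of all $\hat u_{lj}$ and all candidate bias values. Substitute $t=e^{s/N}$, which ranges over all non-zero complex numbers. Then $E$ and
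$$P_{\beta_1}=t^{N\beta_1}+R_k$$
become elements of $\mathbb Z[t,t^{-1}]$. The absolute values of the coefficients sum to at most $2n$ for $E_l$ with $l\ne k$, and to at most $2nH$ for $E_k$. Hence
$$\mathsf M(E)\le(2n)^bH. \tag{6}$$

Suppose $P_{\beta_1}$ is reciprocal. Its non-zero coefficients are positive, so the multiset $\{z_{k1},\dots,z_{kn}\}$ is symmetric about its mean $\bar z_k$. Thus $\sum_j(z_{kj}-\bar z_k)^3=0$. The left side is a cubic in $\beta_1$ with leading coefficient
$$\Big(1-\frac1n\Big)^3-\frac{n-1}{n^3}=\frac{(n-1)(n-2)}{n^2}\ne0.$$
So $P_{\beta_1}$ is reciprocal for at most three values of $\beta_1$.

Products of reciprocal polynomials are reciprocal. For each remaining value, $P_{\beta_1}$ therefore has a non-reciprocal irreducible factor $f_{\beta_1}$, and $\mathsf M(f_{\beta_1})\ge\theta_0$ by Smyth's theorem. No two of these factors agree up to a unit. Indeed, a common factor of $P_{\beta_1}$ and $P_{\beta'_1}$ divides $t^{N\beta_1}-t^{N\beta'_1}$, which has Mahler measure $1$.

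If there is no witness at such a value $\beta_1$, then by Lemma 3(i) the non-zero roots of $f_{\beta_1}$ are roots of $E$. Since $f_{\beta_1}$ is irreducible and primitive, it divides $E$ in $\mathbb Z[t,t^{-1}]$. The product of all these factors then divides $E$. By (6), their number is at most
$$\frac{\ln\mathsf M(E)}{\ln\theta_0}\le3.56\,\big(b\ln(2n)+\ln H\big).$$

The total failure probability is at most $\big(b+3+3.56(b\ln(2n)+\ln H)\big)/K$. This is at most $\delta$, because $b+3\le4b\le2.24\,b\ln6$. ∎

**Full Proof.** Let $B'$ be any algebraic mini-batch with the same gradient as $B$ and $\nu=|B'|/b<2$. By Lemma 1, $G_{B'}\equiv\nu G_B$.

If $n\ge3$, Lemma 4 supplies a witness on an event that does not depend on $B'$, and Lemma 2 gives the result.

Let $n=2$, and put $\Delta_l=z_{l1}-z_{l2}$. By (R1), $\Delta_k\ne\Delta_l$ for $l\ne k$. Each of the $b$ equations $\Delta_k+\Delta_l=0$, including the one with $l=k$, holds with probability at most $1/K$. So with probability at least $1-b/K\ge1-\delta$, the number $\gamma=|\Delta_k|$ is positive and differs from every other $|\Delta_l|$. Assume this. We have
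$$\frac{e^{sz_l}}{Z_l(s)}=\frac12(1,1)^T+\frac12\tanh\Big(\frac{s\Delta_l}2\Big)(1,-1)^T.$$
The functions $1$ and $\tanh(s\zeta/2)$, $\zeta>0$, are linearly independent: in a finite combination, only the term with the largest $\zeta$ has a pole at $i\pi/\zeta$. Hence the coefficients of $\tanh(s\gamma/2)$ in $G_{B'}$ and $\nu G_B$ agree.

Let $C$ and $C'$ list the examples of $B$ and $B'$ with $|\Delta|=\gamma$. We have just shown that $G_{C'}-\nu G_C$ is constant. The list $C$ consists of example $k$ alone. At $s_0=i\pi/\gamma$, the vector $e^{s_0z_k}$ is a non-zero multiple of $(1,-1)^T$, so $s_0$ is a witness in $C$ by (R2). Lemma 2 completes the proof. ∎

### A.2 Proof of Proposition 2

Write $\Omega=\tilde W^{(L)}$. We replace Lemmas 1 and 4 by measure arguments.

*Equal gradients give $G_{B'}\equiv\nu G_B$.* There are countably many pairs $(B,B')$. For each pair, the difference of the gradients is real analytic in $\Omega$, so it vanishes either identically or on a null set. Discard all of these null sets. If the gradients agree at a remaining $\Omega$, they agree at $s\Omega$ for every real $s$. By (1), the gradient of $B$ at $s\Omega$ is $G_B(s)/|B|$ with blocks $1,\dots,L-1$ multiplied by $s$. Thus $G_{B'}=\nu G_B$ for real $s\ne0$, and hence identically.

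*Witnesses exist almost everywhere.* Fix $B$, $k$ and a matrix $W^{(L)}$ for which example $k$ is regular. By Lemma 3(ii), $E\not\equiv0$ for almost every $(\beta_2,\dots,\beta_n)$, and then $E$ has countably many zeros. Each zero $s_0$ of $E$ is a zero of $Z_k$ for at most countably many $\beta_1$. For $s_0\ne0$ this is because the condition prescribes $e^{s_0\beta_1}$, and for $s_0=0$ it is because $Z_k(0)=n$.

On the other hand, $Z_k$ has a zero unless all of its logits are equal, which happens for at most one $\beta_1$. This follows from Hadamard's theorem, by which a zero-free entire function of exponential type is a single exponential. By Lemma 3(i), a witness exists for all but countably many $\beta_1$.

Regularity is an open condition on $\Omega$. So is the existence of a witness, by Hurwitz's theorem. Fubini's theorem therefore applies, and the set of $\Omega$ for which $k$ is regular but has no witness is null. Discard these sets for the countably many pairs $(B,k)$, and apply Lemma 2. ∎

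### A.3 Proof of Proposition 3

Let $q=2^\lambda$, and let $A$ be an SIS instance with columns $A_1,\dots,A_b$. Let $\Gamma\in\mathbb Z^{\kappa\times d}$ be the matrix $I_\kappa\otimes(1,2,\dots,2^{\lambda-1})$, padded with zero columns. The map $r\mapsto\Gamma r\bmod q$ is a bijection from the first $\kappa\lambda$ bits of $r\in\{0,1\}^d$ to $\mathbb Z_q^\kappa$.

We play the verifier. On receiving $U_1,\dots,U_b$, choose the first $\kappa\lambda$ bits of $r_k$ so that
$$\Gamma r_k\equiv A_k-2\Gamma U_k\pmod q,$$
and choose the other bits uniformly. Since $A$ is uniform and independent of the $U_k$, the $r_k$ have exactly the distribution required by the game. They also satisfy $\Gamma(255x_k)\equiv A_k\pmod q$. Play the remaining steps honestly.

Regularity is decided before step 4. By Corollary 1, with probability at least $\alpha-b\delta$ the adversary wins and its output is a relabelling that satisfies (3). In that case some label has changed. By (R2), there is an index $i$ for which the rational numbers
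$$\big[M_k(y_k-y'_k)\big]_i,\qquad k=1,\dots,b,$$
are not all zero. Multiply them by their least common denominator, which divides $\Lambda$. This gives a non-zero $c\in\mathbb Z^b$ with $|c_k|\le2H$. Column $i$ of (3) gives $\sum_kc_kx_k=0$, and so
$$Ac\equiv\Gamma\sum_kc_k(255x_k)=0\pmod q.$$
Since $\|c\|_2\le2H\sqrt b$, this proves the first claim.

For the second claim, let $\kappa=\lfloor\sqrt d\rfloor$. Take polynomials $m,\rho$ in $\kappa$ with $m\ge b$ and $\rho\ge2H\sqrt b$. Let $q=2^\lambda$ be the least power of two with $q\ge\rho\sqrt m\,\kappa^{c_0}$. Then $\lambda=O(\log d)$, so $\kappa\lambda\le d$ for large $d$. Given an instance of $\mathrm{SIS}(\kappa,q,m,\rho)$, guess $d$ among its $2\kappa+1$ possible values and run the reduction on the first $b$ columns. If $\alpha$ exceeded $b\delta$ by a non-negligible amount, this would contradict the lattice assumption. ∎

### A.4 Proof of Proposition 4

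**Background.** Here $H=1$ and $b\delta\to0$. By (4) and Corollary 1, with probability $1-o(1)$ the inputs are distinct, and a valid exact forgery of size $b$ exists if and only if some one hot labelling $y'\ne y$ satisfies
$$\sum_{k=1}^b\tilde x_k(y_k-y'_k)^T=0. \tag{7}$$
It remains to estimate the probability that (7) has such a solution.

**Above the threshold.** Fix the images. For each of the first $n-1$ classes, record the number of examples in the class and the sum of their integer pixel vectors. This gives $S(y)\in\mathbb Z^D$ with $D=(n-1)(d+1)$, and (7) is equivalent to $S(y')=S(y)$.

Each coordinate of $S$ is a sum of $b$ independent variables in $[0,255]$, so its standard deviation is at most $128\sqrt b$. By Markov's inequality, with probability at least $1-1/\ln d$, $S$ lies within $\ell_1$ distance $R=128D\sqrt b\ln d$ of its mean. Placing a unit cube at each integer point and comparing volumes shows that this ball contains at most
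$$\frac{(2R+D)^D}{D!}\le(700\sqrt b\ln d)^D$$
integer points. The probability that no other labelling shares the value $S(y)$ is therefore at most
$$\frac1{\ln d}+(700\sqrt b\ln d)^D\,n^{-b}.$$
The logarithm of the second term decreases in $b$ for $b>D/(2\ln n)$. At $b=(1+\eta)b^*$ it equals $-(\eta-o(1))\,b^*\ln n$. So the bound tends to zero.

**Below the threshold.** A solution of (7) remains a solution when examples are appended, so we may assume $b=\lfloor(1-\eta)b^*\rfloor$. With probability $1-o(1)$, every class has at most $(1+\eta)b/n$ examples. Fix such labels. We take a union bound over $y'\ne y$, using the randomness of the lowest bits.

Let $T=\lceil d/\ln^2d\rceil$. Call an ordered pair $(i,j)$ of distinct classes *heavy* if $y'$ moves at least $T$ examples from class $i$ to class $j$. At most $n^2T$ examples move along pairs that are not heavy. These examples and their new labels can be chosen in at most $(bn+1)^{n^2T}=e^{o(d)}$ ways.

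Suppose first that no pair is heavy. There are $e^{o(d)}$ such labellings. Each satisfies (7) with probability at most $2^{-d}$, since (7) determines a relabelled image from the other images. Their total contribution is $o(1)$.

Otherwise, view the heavy pairs as edges of an undirected graph on the classes. Let its components have sizes $n_1,n_2,\dots$, and put $g=\sum_i(n_i-1)\ge1$. Choose $g$ heavy pairs that form a spanning forest. The differences of one hot vectors along these pairs are linearly independent.

Fix a pixel, and condition on its lowest bit in every example that does not move along a chosen pair. Equation (7) then prescribes $g$ sums over disjoint sets of fair bits, each set of size at least $T$. Such a sum takes any given value with probability at most $T^{-1/2}$. The lowest bits of different pixels are independent, so $y'$ satisfies (7) with probability at most
$$T^{-gd/2}=\exp\big(-(1-o(1))\tfrac12gd\ln d\big). \tag{8}$$

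By convexity of $x\ln x$ on $[1,n]$, we have $n_i\ln n_i\le(n_i-1)\frac{n\ln n}{n-1}$. The number of labellings that give a specified partition into components is therefore at most
$$e^{o(d)}\prod_in_i^{\,n_i(1+\eta)b/n}\le\exp\Big(o(d)+\frac{(1+\eta)\,bg\ln n}{n-1}\Big)\le\exp\big(o(d)+(1-\eta^2)\tfrac12gd\ln d\big).$$
The product of this count with (8) tends to zero. Since $n$ is fixed, the number of partitions is bounded, and the proof is complete. ∎
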